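\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Thompson Sampling for Apple Tasting:\\ A Short Proof of the Bayesian Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the apple tasting problem a learner classifies items one at a time, and sees the true class only of those it labels $1$. For a logistic model with $d$ features, Grant and Leslie bounded the Bayesian regret of Thompson Sampling over $T$ rounds by $O(\sqrt{dT\log T})$. Their proof, and the shorter ones available from later work, compare regret with information gain. We give a direct proof which uses no information theory. Up to a constant factor and a rounding error, the regret is the expectation of an importance-weighted sum of prediction errors whose weights have second moment at most one. The elementary maximal inequality for finitely many martingales then gives the result. The constants are explicit, the contexts may be adaptive, and no assumption is made on how often the learner observes a class.
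\end{abstract}

\textbf{Keywords:} Apple Tasting, Thompson Sampling, Bayesian Regret, Importance Weighting

\section{Introduction}

Many classifiers receive feedback on only one of their two decisions. An inspector learns whether a product is faulty by opening it, and learns nothing by letting it pass. \citet{HelmboldEtAl2000} studied online classification with such feedback under the name `apple tasting'.

\citet{GrantLeslie2021} considered a Bayesian logistic version of the problem. Their main theorem is that Thompson Sampling (TS) has Bayesian regret $O(\sqrt{dT\log T})$. The apparent obstacle is that TS may choose the informative action with very small probability, so that its observations must be given very large weights. However, TS chooses this action with small probability only when the action has equally small probability of being optimal. The two effects cancel exactly, and in this paper we use the cancellation to give a short proof of the theorem.

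\subsection{Logistic Contextual Apple Tasting}

A parameter $\theta^*$ is drawn from a known prior $\pi_0$ on $\Theta\subset\mathbb{R}^d$. In round $t\in[T]=\{1,\dots,T\}$ the learner sees a context $x_t\in\mathbb{R}^d$ and makes a guess $A_t\in\{0,1\}$ at a class $C_t\in\{0,1\}$, which is revealed only if $A_t=1$. The information available for this guess is the sigma-algebra $\mathcal{H}_{t-1}$ generated by $x_t$ and $(x_s,A_s,A_sC_s)_{s<t}$. Contexts may be fixed, random, or chosen in response to earlier rounds. We require only that
\[
\Prob(C_t=1\mid\mathcal{H}_{t-1},\theta^*)=p_t:=\sigma(x_t^\top\theta^*),
\qquad\text{where }\sigma(z)=(1+e^{-z})^{-1}.
\]
For given costs $l_{01}\geq l_{11}\geq0$, the expected losses of the two actions under a parameter $\theta$ are
\[
\mu_t(0,\theta)=l_{01}\sigma(x_t^\top\theta),\qquad
\mu_t(1,\theta)=1+(l_{11}-1)\sigma(x_t^\top\theta).
\]
Let $\alpha_t(\theta)$ be the action of smaller loss, with ties resolved by any fixed measurable rule, and let $A_t^*=\alpha_t(\theta^*)$.

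The TS policy $\varphi^{TS}$ \citep{Thompson1933} uses fresh randomness to draw $\theta_t$ from the conditional law of $\theta^*$ given $\mathcal{H}_{t-1}$, and plays $A_t=\alpha_t(\theta_t)$. Its Bayesian regret is
\[
BR(T,\varphi^{TS})=\E\left(\sum_{t=1}^T\big(\mu_t(A_t,\theta^*)-\mu_t(A_t^*,\theta^*)\big)\right),
\]
where the expectation is over all randomness, including that of $\theta^*$.

\subsection{Related Literature}\label{sec:related}

The analysis of \citet{GrantLeslie2021} uses the information ratio of \citet{RussoVanRoy2016} and the rate-distortion method of \citet{DongVanRoy2018}. In each round it constructs compressed versions of the true and sampled parameters, and bounds their information ratio. To sum the information gains, it assumes that the expected time between informative actions is bounded (Assumption~1 of the revised version of that paper).

The simplest earlier route to the full theorem that we know of is through contextual bandits. After shifting and rescaling the losses, apple tasting is a two-armed Bernoulli bandit in which one arm has known mean. The bound of \citet[Theorem~4]{NeuEtAl2022} then applies. It allows adaptive contexts and does not need Assumption~1. \citet{GouverneurEtAl2023} give a variant of the proof. For non-adaptive contexts, \citet{ZhangEtAl2025} avoid discretisation by bounding the entropy of the sequence of optimal actions in terms of the VC dimension. Each of these proofs bounds the squared regret of a round by a mutual information, applies the Cauchy--Schwarz inequality across rounds, and sums the information by a chain rule. It then controls the total, either by approximating the log-likelihood on a net or by counting action sequences.

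Our ingredients also have precedents. Discretising the parameter for the purposes of analysis follows \citet{DongVanRoy2018}. Importance weighting is standard for adversarial bandits \citep{AuerEtAl2002}. \citet{ZimmertLattimore2019} use it in the Bayesian analysis of TS, where they combine the stability of mirror descent with a telescoping sum of Bregman divergences. Our maximal inequality is proved by the textbook argument \citep[Section~2.5]{BoucheronEtAl2013} from the lemma of \citet{Hoeffding1963}. That lemma is the convex dual of Pinsker's inequality, which explains why our bound resembles the information-theoretic ones.

\subsection{Motivations and Contributions}

As the previous section shows, neither the rate nor the removal of Assumption~1 is new. Our contribution is the argument, which we have not seen elsewhere.
\begin{itemize}
\item We write the regret, up to scaling and rounding, as the expected final value of one of finitely many martingales, the choice being made by $\theta^*$. Two moment computations and one maximal inequality then replace the information ratio bound, the Cauchy--Schwarz step, the chain rule and the approximation of likelihoods. We never need to compare one posterior with the next.
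\item For fixed contexts the representation can be made exact. The same argument then covers unbounded priors and contexts.
\end{itemize}
The theorem of Grant and Leslie is proved in Section~\ref{sec:theory} and Appendix~\ref{app:max}. Section~\ref{sec:unbounded} gives the extension, which is not needed for that proof.

\section{Bayesian Regret of Thompson Sampling}\label{sec:theory}

The costs enter our bound only through $L:=1+l_{01}-l_{11}\geq1$.

\begin{theorem}\label{thm:main}
Suppose that $\Theta\subset[-1,1]^d$ and that $\|x_t\|_\infty\leq x_{\max}$ for all $t$, where $x_{\max}>0$. Then for every prior $\pi_0$ and all $d,T\geq1$,
\[
BR(T,\varphi^{TS})\leq\frac{L}{2}\sqrt{dT}\left(1+\sqrt{2\log\lceil x_{\max}T\rceil}\right).
\]
In particular, $BR(T,\varphi^{TS})=O(\sqrt{dT\log T})$.
\end{theorem}

This contains Theorem~1 of \citet{GrantLeslie2021}, in which $\Theta$ lies in the Euclidean unit ball and Assumption~1 is imposed. As in their proof, the dependence on $x_{\max}$ is logarithmic and the bound is at most linear in $\max(l_{01},1-l_{11})$, which is at least $L/2$.

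\subsection{Preliminaries}

Write $\E_{t-1}$ and $\Prob_{t-1}$ for expectation and probability given $\mathcal{H}_{t-1}$, and let
\[
q_t=\E_{t-1}(A_t^*),\qquad m_t=\E_{t-1}(C_t)=\E_{t-1}(p_t).
\]
We use just one property of TS, which is immediate from its definition:
\begin{equation}\label{eq:ts}
\text{given }\mathcal{H}_{t-1},\text{ the action }A_t\text{ is Bernoulli}(q_t)\text{ and is independent of }(\theta^*,C_t).
\end{equation}
The regret in round $t$ equals $(A_t^*-A_t)(Lp_t-1)$, and $\E(A_t^*)=\E(A_t)$ by \eqref{eq:ts}. Hence
\begin{equation}\label{eq:regret}
BR(T,\varphi^{TS})=L\sum_{t=1}^T\E\big((A_t^*-A_t)p_t\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $n=\lceil x_{\max}T\rceil$. Partition $[-1,1]^d$ into $K=n^d$ cubes of side $2/n$, and let $J\in[K]$ be the index of the cube containing $\theta^*$. For $k\in[K]$ define
\[
a_t(k)=\Prob_{t-1}(A_t^*=1\mid J=k),\qquad w_t(k)=\frac{A_t}{q_t}\,a_t(k),
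\]
with the convention $0/0=0$ in both. Thus $a_t(k)\in[0,1]$ is $\mathcal{H}_{t-1}$-measurable, $a_t(J)=\E(A_t^*\mid\mathcal{H}_{t-1},J)$, and $\E_{t-1}(a_t(J))=q_t$.

The first step is to average out $A_t$, using \eqref{eq:ts}. When $q_t>0$ this gives
\begin{align}
\E_{t-1}\big(w_t(J)^2\big)&=\E_{t-1}\big(a_t(J)^2\big)/q_t\leq\E_{t-1}\big(a_t(J)\big)/q_t=1,\label{eq:second}\\
\E_{t-1}\big(w_t(J)(C_t-m_t)\big)&=\E_{t-1}\big(a_t(J)p_t\big)-q_tm_t=\E_{t-1}\big((a_t(J)-A_t)p_t\big).\label{eq:first}
\end{align}
When $q_t=0$ we have $w_t(J)=a_t(J)=A_t=0$ almost surely, so the bound of $1$ and the identity \eqref{eq:first} still hold. Substituting \eqref{eq:first} into \eqref{eq:regret} yields
\begin{equation}\label{eq:identity}
\frac{BR(T,\varphi^{TS})}{L}
=\E\left(\sum_{t=1}^Tw_t(J)(C_t-m_t)\right)+\sum_{t=1}^T\E\big((A_t^*-a_t(J))p_t\big).
\end{equation}

The first term is bounded by the following maximal inequality, whose hypothesis is supplied by \eqref{eq:second}. Its proof takes a few lines and is given in Appendix~\ref{app:max}.

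\begin{proposition}\label{prop:max}
For $t\in[T]$ and $k\in[K]$, let $w_t(k)$ be the product of $A_t$ and a real $\mathcal{H}_{t-1}$-measurable random variable. If $J$ is any $[K]$-valued random variable with $\E(w_t(J)^2)\leq1$ for all $t$, then
\[
\E\left(\sum_{t=1}^Tw_t(J)(C_t-m_t)\right)\leq\sqrt{\frac{T\log K}{2}}.
\]
\end{proposition}

The second term of \eqref{eq:identity} is a rounding error. Let $\bar\theta$ be the centre of cube $J$, and let $\bar p_t=\sigma(x_t^\top\bar\theta)$. Since $\sigma$ is $\frac14$-Lipschitz, $|p_t-\bar p_t|\leq dx_{\max}/(4n)\leq d/(4T)$. Given $(\mathcal{H}_{t-1},J)$, the variable $\bar p_t$ is constant and $A_t^*-a_t(J)\in[-1,1]$ has mean zero. Therefore
\[
\E\big((A_t^*-a_t(J))p_t\big)=\E\big((A_t^*-a_t(J))(p_t-\bar p_t)\big)
\leq\min\left(1,\frac{d}{4T}\right)\leq\sqrt{\frac{d}{4T}}.
\]
As $\log K=d\log n$, the right-hand side of \eqref{eq:identity} is at most $\sqrt{dT\log(n)/2}+\sqrt{dT}/2$, which is the stated bound. \hfill$\square$

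\section{Unbounded Priors and Contexts}\label{sec:unbounded}

The cubes were used only to bound $K$ and the rounding error. The relations \eqref{eq:second}--\eqref{eq:identity} hold for any finite-valued measurable function $J$ of $\theta^*$. When the contexts are fixed we may take $J$ to be the sequence of optimal actions, which is also the variable used by \citet{ZhangEtAl2025}.

\begin{theorem}\label{thm:fixed}
Let $x_1,\dots,x_T\in\mathbb{R}^d$ be deterministic, and let $\alpha_t$ resolve ties in favour of action $0$. Then for every prior on $\mathbb{R}^d$,
\[
BR(T,\varphi^{TS})\leq L\sqrt{\frac{dT\log(T+1)}{2}}.
\]
\end{theorem}

We need the classical count of the cells of a hyperplane arrangement \citep[see e.g.][Section~6.1]{Matousek2002}. A proof is included in Appendix~\ref{app:count}.

\begin{proposition}\label{prop:count}
For affine functions $f_1,\dots,f_T$ on $\mathbb{R}^d$, the vector $(\mathbb{I}\{f_t(\theta)>0\})_{t\in[T]}$ takes at most $(T+1)^d$ values as $\theta$ varies.
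\end{proposition}

To prove Theorem~\ref{thm:fixed}, note that if $L=1$ then $\alpha_t\equiv0$ and there is no regret. Otherwise $\alpha_t(\theta)=\mathbb{I}\{x_t^\top\theta+\log(L-1)>0\}$, so $J=(A_1^*,\dots,A_T^*)$ is a function of $\theta^*$ with at most $(T+1)^d$ values. For this choice $a_t(J)=A_t^*$ almost surely, and \eqref{eq:identity} becomes
\[
BR(T,\varphi^{TS})=L\,\E\left(\sum_{t=1}^T\frac{A_t^*A_t}{q_t}(C_t-m_t)\right).
\]
The theorem follows from \eqref{eq:second} and Proposition~\ref{prop:max}. \hfill$\square$

\section{Conclusion}

The regret bound for TS in logistic apple tasting follows from probability matching and a maximal inequality. The reason is clearest in the last display: the weight $A_t^*A_t/q_t$ equals $1/q_t$ with conditional probability $q_t^2$ and is otherwise zero, so its second moment is at most one however rarely the learner tastes. Like the theorem it reproves, our result concerns exact TS under the correct prior. Approximate samplers, such as the P\'olya-Gamma scheme studied by Grant and Leslie, need not satisfy \eqref{eq:ts} and are not covered.

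\appendix

\section{Proof of Proposition \ref{prop:max}}\label{app:max}

Hoeffding's lemma says that $\E(e^{s(C-m)})\leq e^{s^2/8}$ for $C\sim\text{Bernoulli}(m)$ and $s\in\mathbb{R}$. Indeed, the logarithm of the left-hand side vanishes with its derivative at $s=0$, and has second derivative $u(1-u)\leq\frac14$, where $u=me^s/(1-m+me^s)$.

Fix $\lambda>0$ and define
\[
M(k)=\prod_{t=1}^T\exp\left(\lambda w_t(k)(C_t-m_t)-\frac{\lambda^2}{8}w_t(k)^2\right).
\]
The first $t-1$ factors are $\mathcal{H}_{t-1}$-measurable, because each class $C_s$ enters only through $A_sC_s$. Given $(\mathcal{H}_{t-1},A_t)$, the weight $w_t(k)$ is constant and, by \eqref{eq:ts}, $C_t$ is Bernoulli$(m_t)$. So the $t$th factor has conditional mean at most one, and $\E(M(k))\leq1$ by the tower rule. Now $\log M(J)$ is integrable since $\E(w_t(J)^2)\leq1$, and Jensen's inequality gives
\[
\lambda\,\E\left(\sum_{t=1}^Tw_t(J)(C_t-m_t)\right)-\frac{\lambda^2T}{8}
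\leq\E\big(\log M(J)\big)\leq\log\E\left(\sum_{k=1}^KM(k)\right)\leq\log K.
\]
The result follows, as $\inf_{\lambda>0}\big(\log(K)/\lambda+\lambda T/8\big)=\sqrt{T\log(K)/2}$. \hfill$\square$

\section{Proof of Proposition \ref{prop:count}}\label{app:count}

Let $N(T,d)$ be the largest possible number of values, so that $N(0,d)=N(T,0)=1$. For $T,d\geq1$, the set of $\theta$ producing a given pattern in the first $T-1$ coordinates is convex. If that pattern extends in both ways, then $f_T$ is non-constant and the set meets the hyperplane $\{f_T=0\}$. At most $N(T-1,d-1)$ patterns occur on this hyperplane. By induction,
\[
N(T,d)\leq N(T-1,d)+N(T-1,d-1)\leq T^d+T^{d-1}\leq(T+1)^d.\qquad\square
\]

\end{document}
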